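# Empirical Risk Minimization with Non-convex Smooth Losses: The $\kappa^2 d$ and $\kappa^2$ Thresholds for $O(1/n^2)$-type Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) bounded the excess risk of empirical risk minimization (ERM) by $O(1/[\lambda n^2]+\kappa F_*/n)$ for nonnegative smooth losses with a $\lambda$-strongly convex mean. Here $\kappa$ is the condition number and $F_*$ the minimal risk. If the losses may be non-convex, they need $n=\widetilde\Omega(\kappa^2d)$ samples in dimension $d$, or $n=\widetilde\Omega(\kappa^2)$ for regularized generalized linear models. We study ERM below these thresholds, when the minimal risk is small.

First, for large $d$ and $\kappa d\lesssim n\lesssim\kappa^2d$, the leading term of the worst-case excess risk is $\Theta(\kappa dF_*/n)$. ERM thus loses a full factor $d$ right up to the threshold, even if the negative curvature of the empirical risk is an arbitrarily small fixed fraction of $\lambda$. Second, for guarantees restricted to samples whose empirical risk is exactly convex, we obtain the weaker threshold $\Omega(\kappa^2d^{1/17})$. Third, for generalized linear models of unrestricted dimension with a convex regularizer, the leading term is $\widetilde\Theta(\kappa^3H_*/n^2)$ when $\widetilde\Omega(\kappa)\le n\lesssim\kappa^2$, where $H_*$ is the expected loss at the optimum. In this last lower bound the empirical risk is exactly convex with probability $0.99$, so the $\kappa^2$ threshold is necessary under all the original hypotheses.

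## 1. Introduction

In stochastic convex optimization (SCO) we wish to solve
$$\min_{w\in\mathcal W}F(w)=\mathrm E_{f\sim\mathbb P}[f(w)],$$
where $\mathcal W$ and $F$ are convex, although the random function $f$ need not be. ERM draws $f_1,\dots,f_n$ independently and returns a minimizer $\hat w$ of $\hat F=\frac1n\sum_if_i$ over $\mathcal W$. Write $w_*$ for the minimizer of $F$, and $F_*=F(w_*)$.

Let $f$ be nonnegative and $L$-smooth, let $F$ be $\lambda$-strongly convex, and set $\kappa=L/\lambda$. Zhang, Yang and Jin (2017), cited below as ZYJ, showed that with probability $1-2\delta$,
$$F(\hat w)-F_*=O\!\left(\frac{M^2\log^2(1/\delta)}{\lambda n^2}+\frac{\kappa F_*\log(1/\delta)}{n}\right)\tag{1}$$
up to a discretization term, where $M$ bounds $\|\nabla f(w_*)\|$. The bound is free of the dimension, but it applies only beyond a sample threshold. That threshold is $\widetilde\Omega(\kappa d)$ for convex $f$ (their Theorem 3) and $\widetilde\Omega(\kappa^2d)$ for non-convex $f$ (their Theorem 5). For generalized linear models with a non-convex loss it is $\kappa^2$, up to a doubly logarithmic factor (their Theorem 7). ZYJ return to the extra factor $\kappa$ in their Remarks 6 and 8 and among their open problems.

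We show that this factor is a property of ERM, and we measure what ERM loses when it has too few samples.

**Table 1.** Leading terms of the worst-case excess risk of ERM for nonnegative, smooth, possibly non-convex losses. Tildes hide logarithms, and "gl" means generalized linear. The lower bounds assume a small minimal risk and a large dimension.

| Setting | Sample size | Leading term | Source |
|---|---|---|---|
| SCO | $n=\widetilde\Omega(\kappa^2d)$ | $O(\kappa F_*/n)$ | ZYJ, Theorem 5 |
| SCO | $\kappa d\lesssim n\lesssim\kappa^2d$ | $\Theta(\kappa dF_*/n)$ | Theorems 1, 2 |
| SCO, $\hat F$ exactly convex | $\kappa d\le n\lesssim\kappa^2d^{1/17}$ | $\Omega(d^{1/17}\kappa F_*/n)$ with probability $d^{-1/4}$ | Theorem 3 |
| gl | $n=\widetilde\Omega(\kappa^2)$ | $O(\kappa H_*/n)$ | ZYJ, Theorem 7 |
| gl, convex regularizer | $\widetilde\Omega(\kappa)\le n\lesssim\kappa^2$ | $\widetilde\Theta(\kappa^3H_*/n^2)$ | Theorems 4, 5 |
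| gl, no regularizer | $n=\widetilde\Omega(\kappa)$ | $\widetilde O(\kappa H_*/n)$ | Theorem 4 |

Three conclusions follow.

- For general losses the threshold $\kappa^2d$ is optimal up to logarithms, and the transition is abrupt. The worst-case risk falls by a factor $d$ while $n$ grows by a logarithmic factor.
- ZYJ also assume that $\hat F$ is convex, although their proof does not need it. Our tight example meets this assumption to any fixed relative accuracy. For exact convexity we do not determine the power of $d$, but we rule out a threshold such as $\widetilde O(\kappa^2+\kappa d)$.
- For generalized linear models $\kappa^2$ samples are necessary, with exact convexity included. The cause is the interaction of a non-convex loss with the regularizer, since the effect vanishes, up to logarithms, without a regularizer.

## 2. Related Work

### 2.1. ERM for Stochastic Optimization

Feldman (2016) proved that ERM can need $\Omega(d)$ samples even for smooth convex losses. Carmon et al. (2024) nearly matched this with an $\widetilde O(d/\epsilon+1/\epsilon^2)$ bound for convex Lipschitz losses, and Burla and Livni (2026) showed that every empirical minimizer can fail in linear dimension. Sekhari et al. (2021) separated stochastic gradient descent from regularized ERM when only $F$ is convex. These works do not address the threshold for (1).

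We borrow two devices from this literature. Placing hinge functions along exponentially many nearly orthogonal directions is Feldman's idea. Recording the sample in one block of coordinates, and using the record to select a direction in another block, follows Schliserman et al. (2024) and Burla and Livni (2026).

On the positive side, Xu and Zeevi (2020) and Li and Liu (2021) extended bounds like (1) to non-convex risks satisfying a Polyak–Łojasiewicz condition. Their threshold is again of order $\kappa^2d$. Zhu et al. (2024) removed the dimension for ERM by assuming that each loss is strongly convex. Zhang and Zhou (2019) obtained dimension-free bounds for stochastic approximation without convexity of $f$. Jiang and Pananjady (2026) proved that first-order methods need a number of samples quadratic in the noise-to-curvature ratio to be instance-optimal, in a model without nonnegativity. We know of no earlier lower bound for either threshold studied here.

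### 2.2. ERM for Supervised Learning

Srebro et al. (2010) established optimistic rates for nonnegative smooth losses, convex or not. Our upper bounds localize their argument around $w_*$. Foster et al. (2018) gave dimension-free uniform convergence bounds for gradients of non-convex generalized linear models. To our knowledge the rate $\kappa^3H_*/n^2$ has not appeared before, as an upper or as a lower bound.

## 3. Limits of the Faster Rates of ERM

We list the assumptions, treat general SCO, and then turn to supervised learning. Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\mathcal B(\rho)$ is the Euclidean ball of radius $\rho$ at the origin. We put $\Lambda=\log(e/\delta)$ for $\delta\in(0,1)$. As usual, suprema are assumed measurable.

### 3.1. Assumptions

**Assumption 1** The domain $\mathcal W$ is closed, convex and contained in $\mathcal B(R)\subset\mathbb R^d$.

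**Assumption 2** Almost surely, $f$ is nonnegative and $L$-smooth on $\mathbb R^d$.

**Assumption 3** $F$ is $\lambda$-strongly convex on $\mathcal W$.

**Assumption 4** Almost surely, $\|\nabla f(w_*)\|\le M$.

**Remark 1** We impose Assumption 2 on the whole space because the self-bounding inequality $\|\nabla f\|^2\le2Lf$, which underlies both ZYJ's analysis and ours, can fail at a boundary. All our examples satisfy this stronger form.

ZYJ's Assumption 4(c), that $\hat F$ is convex, must be read as an event on the sample. If it held almost surely, $f$ would be convex almost surely. Otherwise one of countably many midpoint inequalities would fail for $f$ with positive probability, and hence for all $n$ draws at once with positive probability.

The proof of their Theorem 5 uses this event only to obtain $\langle\nabla\hat F(\hat w),w-\hat w\rangle\ge0$ on $\mathcal W$. That inequality holds at any minimizer of a differentiable function over a convex set. So (1) holds under Assumptions 1–4 alone when $n=\widetilde\Omega(\kappa^2d)$.

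### 3.2. Risk Bounds for SCO

Below the threshold, nonnegativity still yields a fast rate, at the price of a factor $d$.

**Theorem 1** *Let $K=d+\Lambda$. Under Assumptions 1–4, if $n\ge C\kappa K$, then with probability at least $1-\delta$ every empirical minimizer satisfies*
$$F(\hat w)-F_*\le C\left(\frac{\kappa KF_*}{n}+\frac{M^2\Lambda^2}{\lambda n^2}\right)+\lambda R^22^{-n/\kappa}.$$

This price must be paid throughout the window between $\kappa d$ and $\kappa^2d$.

**Theorem 2** *Let $0<\alpha\le1$ and $d\ge C\alpha^{-6}$. Let $n$ and $L,\lambda,R,\phi>0$ satisfy*
$$\kappa d\le n\le c\,\alpha^4\kappa^2d,\qquad \kappa d\phi/n\le\lambda R^2 .$$
*There is a problem on $\mathcal W=\mathcal B(R)$ satisfying Assumptions 1–4 with $M=0$ and $F_*=\phi$, such that with probability at least $1-C/(\alpha^6d)$:*

*(a) $\hat F+\frac{\alpha\lambda}{2}\|\cdot\|^2$ is convex on $\mathbb R^d$;*

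*(b) every empirical minimizer satisfies $F(\hat w)-F_*\ge c\,\alpha^4\,\kappa dF_*/n$.*

**Remark 2** For fixed $\alpha$, part (b) matches the leading term of Theorem 1. At $n=c\kappa^2d$ the bound (1) is therefore wrong by a factor of order $d$, while it is correct at $n=\widetilde\Theta(\kappa^2d)$. Taking $\alpha=1/\log d$ makes the relative violation of convexity tend to zero and still gives the threshold $\widetilde\Omega(\kappa^2d)$. ZYJ's discretization terms do not affect these comparisons. They are negligible against each of our lower bounds when $\lambda=R=1$ and $\phi$ is as large as allowed.

**Remark 3** The loss is specific to ERM. Under Assumptions 1–3, Theorem 2 of Zhang and Zhou (2019) gives a stochastic gradient method with expected excess risk $\widetilde O(\kappa F_*/n)$ once $n=\widetilde\Omega(\kappa)$. Note also that every sampled gradient vanishes at $w_*$ in Theorem 2. Replacing $LF_*$ in (1) by the gradient variance at $w_*$ therefore cannot lower the threshold.

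We next ask whether exact convexity of $\hat F$ rescues (1).

**Theorem 3** *Let $d\ge C$. Let $n$ and $L,\lambda,R,\phi>0$ satisfy*
$$\kappa d\le n\le c\,\kappa^2d^{1/17},\qquad\kappa d\phi/n\le\lambda R^2.$$
*There is a problem on $\mathcal W=\mathcal B(R)$ satisfying Assumptions 1–4 with $F_*=\phi$ and $M^2/(\lambda n^2)\le\kappa F_*/n$, such that:*

*(a) with probability at least $0.99$, $\hat F$ is strictly convex on $\mathbb R^d$;*

*(b) with probability at least $d^{-1/4}$, $\hat F$ is strictly convex and $F(\hat w)-F_*\ge c\,d^{1/17}\kappa F_*/n$.*

**Remark 4** Take $\delta=1/d$. For large $d$, the event that $\hat F$ is convex and (1) fails has probability greater than $2\delta$. So even when restricted to convex samples, Theorem 5 of ZYJ needs $n=\Omega(\kappa^2d^{1/17})$ whenever $\kappa\ge Cd$. This statement is weaker than Theorem 2 in both the exponent and the probability, and we do not claim that either is optimal.

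### 3.3. Risk Bounds for Supervised Learning

Now let $\mathcal W$ lie in a Hilbert space, and let
$$F=H+r,\qquad H(w)=\mathrm E\,\ell(\langle w,x\rangle,y),\qquad\hat F=\hat H+r,$$
where $\hat H$ is the average loss on $n$ independent examples. Put $H_*=H(w_*)$. Assumption 4 now refers to $f=\ell(\langle\cdot,x\rangle,y)$, and Assumption 2 is replaced by the following.

**Assumption 5** Almost surely, $\|x\|\le D$, and $\ell(\cdot,y)$ is nonnegative and $\beta$-smooth on $\mathbb R$. The regularizer $r$ is convex and Lipschitz on $\mathcal W$. We set $L=\beta D^2$.

**Theorem 4** *Let $K=\log^3(en)+\Lambda$. Under Assumptions 1, 3, 4 and 5, if $n\ge C\kappa K$, then with probability at least $1-\delta$ every empirical minimizer satisfies*
$$F(\hat w)-F_*\le C\left(\frac{\kappa KH_*}{n}+\frac{\kappa^3K^2H_*}{n^2}+\frac{M^2\Lambda^2}{\lambda n^2}\right)+\lambda R^22^{-n/\kappa}.$$
*If $r=0$, the term $\kappa^3K^2H_*/n^2$ can be deleted.*

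With a regularizer that term is unavoidable, even for a ridge penalty.

**Theorem 5** *Let $n$ and $L,\lambda,R,\phi>0$ satisfy*
$$\kappa\le n\le c\kappa^2,\qquad\kappa^3\phi/n^2\le\lambda R^2.$$
*There is a problem on $\mathcal W=\mathcal B(R)$, in dimension $100n^2+1$, satisfying Assumptions 1, 3, 4 and 5 with $H$ convex, $r=\frac\lambda2\|\cdot-w_0\|^2$ for some $w_0$, $H_*=\phi$ and $M^2\le4LH_*$. For this problem, with probability at least $0.99$, $\hat F$ is strictly convex and*
$$F(\hat w)-F_*\ge c\,\frac{\kappa^3H_*}{n^2}.$$

**Remark 5** Theorem 7 of ZYJ gives (1) with $H_*$ in place of $F_*$. Theorem 5 exceeds that bound by a factor of order $\kappa^2/n$, on samples that satisfy all their hypotheses. Their threshold therefore cannot be reduced to $o(\kappa^2)$. ZYJ ask whether a convex loss permits $n=\Omega(\kappa)$. Our result shows that convexity of $H$, $r$ and $\hat F$ together is no substitute for convexity of the loss.

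## 4. Analysis

This section describes the construction behind Theorems 2 and 3 and proves Theorem 2. The remaining proofs are in the appendices.

All functions below have locally Lipschitz gradients. We bound their Hessians almost everywhere, which suffices for both smoothness and convexity.

We build each example with $\lambda=1$ and $L=\kappa$, and then replace $f$ by $\lambda\rho^2f(\cdot/\rho)$. This *rescaling* gives the required $L$ and $\lambda$. It multiplies distances by $\rho$, risks by $\lambda\rho^2$, and $M$ by $\lambda\rho$.

### 4.1. The Key Idea

Suppose that with probability $p$ the loss contains a randomly signed term of curvature about $\kappa$. Keeping the loss nonnegative costs $F_*\approx p\kappa$. In a fixed direction the empirical curvature then fluctuates by $\kappa\sqrt{p/n}$, and in the worst of $2^k$ directions by $\kappa\sqrt{pk/n}$. The latter cancels the population curvature when $p\approx n/(\kappa^2k)$. The excess risk is then of order $1\approx k\cdot\kappa F_*/n$, and the constraint $p\le1$ is the threshold $n\lesssim\kappa^2k$.

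To make this precise, call $G_1,\dots,G_k$ *admissible* if each is $2$-smooth on $\mathcal B(4)$, with $G_a(0)=0$ and $\|\nabla G_a(0)\|\le1$. Fix a smooth function $\zeta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and put $\tilde G_a(w)=\zeta(\|w\|)G_a(w)$. By the product rule there is a universal $C_0\ge1$ such that $\tilde G_a$ is $C_0$-smooth on $\mathbb R^d$ and $|\tilde G_a|\le C_0$.

Set $C_1=8C_0$, and suppose that
$$\kappa k\le n\le\kappa^2k/C_1^2.\tag{2}$$
Let $p=C_1^2n/(\kappa^2k)$. Draw independently $b\sim\mathrm{Bernoulli}(p)$, a uniform sign $s$, and a uniform index $a\in\{1,\dots,k\}$. For a sample of $n$ such triples and a parameter $T\in[1/2,2]$, define
$$S=\sum_{i=1}^nb_is_ie_{a_i}\in\mathbb R^k,\qquad A=\frac{Tn}{\mathrm E\|S\|_1},\qquad\xi=\frac AnS,\qquad Y=\|\xi\|_1 .$$
The random function is
$$f(w)=U(w)+Ab\big(C_0-s\tilde G_a(w)\big),\qquad U(w)=\tfrac12\|w\|^2+2C_0(\|w\|-1)_+^2 .$$
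Up to a constant independent of $w$,
$$\hat F=U-\sum_a\xi_a\tilde G_a .\tag{3}$$

**Lemma 1** *Under (2), for admissible $G_1,\dots,G_k$:*

*(i) $f$ is nonnegative and $\kappa$-smooth, and $\|\nabla f(0)\|\le\kappa\max_a\|\nabla G_a(0)\|$;*

*(ii) $F=U+F_*$ is $1$-strongly convex, $w_*=0$, and $n/(\kappa k)\le F_*\le Cn/(\kappa k)$;*

*(iii) $\mathrm EY=T$ and $\mathrm{Var}\,Y\le4T^2/k$;*

*(iv) if $Y\le2$, then $\nabla^2\hat F\succeq I$ outside $\mathcal B(2)$.*

To keep $\hat F$ nearly convex we use hinges with a very low threshold. Their supports overlap, so we need directions for which overlaps add almost no curvature.

**Lemma 2** *Let $0<\theta\le1$ and $m\ge Ck/\theta^4$. There are unit vectors $v_\sigma\in\mathbb R^m$, indexed by $\sigma\in\{\pm1\}^k$, such that:*

*(i) $|\langle v_\sigma,v_{\sigma'}\rangle|\le\theta$ for $\sigma\ne\sigma'$;*

*(ii) if $\|z\|\le4$, and all members of a set $J$ except at most one satisfy $\langle v_\sigma,z\rangle\ge\theta$, then $\sum_{\sigma\in J}v_\sigma v_\sigma^\top\preceq(1+\theta)I$.*

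### 4.2. Proof of Theorem 2

Let $\theta=\alpha/32$ and $k=\lfloor c'\alpha^4d\rfloor$, where $c'\le1$ is a universal constant small enough for Lemma 2 to apply with $m=d$. The hypotheses give $k\ge c'\alpha^4d/2$ and (2). Define
$$h_\sigma(w)=\tfrac12\big(\langle v_\sigma,w\rangle-\theta\big)_+^2,\qquad G_a=\sum_\sigma\sigma_ah_\sigma .$$
By Lemma 2(ii), every combination of the $h_\sigma$ with coefficients in $[-1,1]$ is $(1+\theta)$-smooth on $\mathcal B(4)$. All $h_\sigma$ vanish near the origin. Hence the $G_a$ are admissible, and we may take $M=0$.

On $\mathcal B(2)$, equation (3) becomes
$$\hat F=U-\sum_\sigma\langle\xi,\sigma\rangle h_\sigma .$$
Here $|\langle\xi,\sigma\rangle|\le Y$, and $\langle\xi,\hat\sigma\rangle=Y$ for $\hat\sigma=\mathrm{sign}(\xi)$, with zeros signed arbitrarily.

Choose $T=1+\alpha/2$. By Lemma 1(iii) and Chebyshev's inequality, with probability at least $1-256/(\alpha^2k)\ge1-C/(\alpha^6d)$,
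$$1+\alpha/4\le Y\le1+3\alpha/4 .$$
Assume this event. On $\mathcal B(2)$ we have
$$\nabla^2\hat F\succeq\big(1-(1+\tfrac{3\alpha}4)(1+\tfrac\alpha{32})\big)I\succeq-\alpha I .$$
Together with Lemma 1(iv), this proves (a). Since $\nabla\hat F(0)=0$, it also gives
$$\hat F(w)-\hat F(0)\ge-\tfrac\alpha2\|w\|^2\quad\text{for all }w.\tag{4}$$

By Lemma 2(i), only $h_{\hat\sigma}$ is nonzero at $v_{\hat\sigma}$. Therefore
$$\hat F(v_{\hat\sigma})-\hat F(0)=\tfrac12\big(1-Y(1-\theta)^2\big)\le\tfrac12\big(1-(1+\tfrac\alpha4)(1-\tfrac\alpha{16})\big)\le-\frac\alpha{12}.\tag{5}$$
On any domain containing $\mathcal B(1)$, (4) and (5) force $\|\hat w\|^2\ge1/6$. Thus $F(\hat w)-F_*=U(\hat w)\ge1/12$.

Finally, rescale so that $F_*=\phi$. By Lemma 1(ii),
$$c\,\kappa k\phi/n\le\lambda\rho^2\le\kappa k\phi/n\le\lambda R^2.\tag{6}$$
So $\mathcal B(R)$ contains $\mathcal B(\rho)$, and the excess risk is at least $\lambda\rho^2/12\ge c\,\alpha^4\kappa d\phi/n$. ∎

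## 5. Conclusions and Future Work

For nonnegative smooth losses, the second factor of $\kappa$ in the thresholds of ZYJ is needed once the losses may be non-convex. Below the thresholds, and above roughly $\kappa d$ and $\kappa$ respectively, ERM loses a factor $\Theta(d)$ in general and a factor $\widetilde\Theta(\kappa^2/n)$ for regularized generalized linear models. Two questions remain.

1. For general losses restricted to exactly convex samples, the threshold lies between $\kappa^2d^{1/17}$ and $\widetilde O(\kappa^2d)$ when $\kappa\ge Cd$. What is the correct power of $d$?
2. Can the failure in Theorem 3 be made to occur with constant probability, as it does in Theorem 5?

## Appendix A. Proof of Lemma 1

Each $S_a$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is
$$V=np/k=\big(C_1n/(\kappa k)\big)^2\ge1,\tag{7}$$
and $\mathrm ES_a^4\le V+3V^2\le4V^2$. Hölder's inequality gives $\mathrm E|S_a|\ge V^{3/2}/(\mathrm ES_a^4)^{1/2}$. Hence
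$$\tfrac12k\sqrt V\le\mathrm E\|S\|_1\le k\sqrt V,\qquad\frac{\kappa}{2C_1}\le A\le\frac{4\kappa}{C_1}=\frac{\kappa}{2C_0}.\tag{8}$$

(i) Nonnegativity follows from $|\tilde G_a|\le C_0$. The function $U$ is $(1+4C_0)$-smooth, and (2) implies $\kappa\ge C_1^2=64C_0^2$. So the smoothness constant of $f$ is at most $1+4C_0+\kappa/2\le\kappa$. The gradient bound follows from $A\le\kappa$.

(ii) Since $\mathrm Es=0$, we have $F=U+C_0pA$. By (8), $C_0pA$ lies between $4C_0^2$ and $32C_0^2$ times $n/(\kappa k)$.

(iii) The mean is $T$ by definition. Deleting the $i$-th summand changes $\|S\|_1$ by at most $b_i$. The Efron–Stein inequality therefore gives $\mathrm{Var}\|S\|_1\le np=kV$. Now apply (8).

(iv) For $\|w\|\ge2$, the Hessian of $(\|w\|-1)^2$ has eigenvalues $2$ and $2(1-1/\|w\|)\ge1$. So $\nabla^2U\succeq(1+2C_0)I$ there, while $\sum_a\xi_a\tilde G_a$ is $C_0Y$-smooth. ∎

## Appendix B. Proof of Lemma 2

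Let $j_0=\lceil33/\theta^2\rceil$, and draw $2^k$ independent vectors from $N(0,I/m)$. The singular values of an $m\times j$ matrix of such columns all lie within $\sqrt{j/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Take $t=\theta/20$ and a union bound over the at most $2^{kj_0}$ nonempty sets of at most $j_0$ columns. Since $m\ge Ck/\theta^4$, with positive probability all these singular values lie within $\theta/10$ of $1$. Normalize the columns to obtain the $v_\sigma$. Then
$$\sum_{\sigma\in J}v_\sigma v_\sigma^\top\preceq\Big(\frac{1+\theta/10}{1-\theta/10}\Big)^2I\preceq(1+\theta)I\qquad\text{whenever }|J|\le j_0 .$$

For a pair, the top eigenvalue on the left is $1+|\langle v_\sigma,v_{\sigma'}\rangle|$, which gives (i). If $j_0$ indices satisfied $\langle v_\sigma,z\rangle\ge\theta$ with $\|z\|\le4$, we would have $33\le j_0\theta^2\le(1+\theta)\|z\|^2\le32$. So the set in (ii) has at most $j_0$ members. ∎

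## Appendix C. Proof of Theorem 3

We now stop just short of cancelling the curvature, and push the minimizer along the almost flat direction. The push comes from a block of coordinates that records $\xi$.

**Construction.** Put
$$k=\lfloor c'd^{1/17}\rfloor,\qquad\eta=\frac1{3200k^2},\qquad\theta=\frac{\eta^2}{208}.$$
Since $k/\theta^4=O(k^{17})$, Lemma 2 applies with $m=d-k$ for a small universal $c'$. The hypotheses give (2).

Write $w=(u,z)\in\mathbb R^k\times\mathbb R^m$ and $O_\sigma=\{u:\sigma_au_a\ge\eta\text{ for all }a\}$. Define
$$\chi_\sigma(u)=\big(1-\mathrm{dist}(u,O_\sigma)^2/\eta^2\big)_+^2 .$$
If $\chi_\sigma(u)>0$, then $\sigma_au_a>0$ for all $a$. So at most one $\chi_\sigma$ is positive at any point. On $O_\sigma$ we have $\chi_\sigma=1$ and $\nabla\chi_\sigma=0$. The squared distance to a convex set is convex and $2$-smooth, which gives $\|\nabla\chi_\sigma\|\le4/\eta$ and $\|\nabla^2\chi_\sigma\|\le8/\eta^2$. Let
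$$h_\sigma(u,z)=\tfrac12\big(\langle v_\sigma,z\rangle-\theta+2\theta\chi_\sigma(u)\big)_+^2,\qquad G_a=\tfrac12u_a+\sum_\sigma\sigma_ah_\sigma .$$

**Curvature.** Consider a combination of the $h_\sigma$ with coefficients in $[-1,1]$, at a point of $\mathcal B(4)$. The set $J=\{\sigma:h_\sigma>0\}$ is covered by Lemma 2(ii), and each hinge argument is at most $5$. So the second derivative in a direction $(\dot u,\dot z)$ is at most, in absolute value,
$$\sum_{\sigma\in J}\big(\langle v_\sigma,\dot z\rangle+2\theta\langle\nabla\chi_\sigma,\dot u\rangle\big)^2+\frac{80\theta}{\eta^2}\|\dot u\|^2\le\Big(\sqrt{1+\theta}\,\|\dot z\|+\frac{8\theta}\eta\|\dot u\|\Big)^2+\frac{80\theta}{\eta^2}\|\dot u\|^2 .$$
By the inequality $(P+Q)^2\le(1+\theta)P^2+(2/\theta)Q^2$, this is at most
$$(1+\theta)^2\|\dot z\|^2+\frac{208\theta}{\eta^2}\|\dot u\|^2\le(1+3\theta)\big(\|\dot u\|^2+\|\dot z\|^2\big).$$

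All $h_\sigma$ vanish near the origin, so the $G_a$ are admissible. On $\mathcal B(2)$,
$$\hat F=U-\tfrac12\langle\xi,u\rangle-\sum_\sigma\langle\xi,\sigma\rangle h_\sigma .$$
Since $(1-4\theta)(1+3\theta)\le1-\theta$, Lemma 1(iv) shows that
$$Y\le1-4\theta\quad\Longrightarrow\quad\hat F\text{ is }\theta\text{-strongly convex on }\mathbb R^d.\tag{9}$$

**The minimizer.** Suppose that
$$1-5\theta\le Y\le1-4\theta,\qquad\min_a|\xi_a|\ge2\eta.\tag{10}$$
Let $\hat\sigma=\mathrm{sign}(\xi)$ and $t=Y\theta/(1-Y)\in[1/6,1/4]$. The point $(\xi/2,\,tv_{\hat\sigma})$ has norm less than $1$, and $\xi/2\in O_{\hat\sigma}$. By Lemma 2(i), every hinge other than $h_{\hat\sigma}$ is inactive there. At this point, therefore,
$$\nabla_u\hat F=0,\qquad\nabla_z\hat F=\big(t-Y(t+\theta)\big)v_{\hat\sigma}=0 .$$
By (9) it is the unique minimizer. Its excess risk is at least $t^2/2\ge1/72$.

**Choice of $T$.** Let $\xi^0=S/\mathrm E\|S\|_1$ and $Y^0=\|\xi^0\|_1$. Then $\xi=T\xi^0$, and the law of $\xi^0$ does not depend on $T$. For large $d$, Lemma 1(iii) gives
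$$\Pr(|Y^0-1|>1/4)\le64/k\le1/400 .$$

The third absolute moments of the summands of $S_a$ add up to $V$. By the Berry–Esseen theorem, the distribution function of $S_a/\sqrt V$ is within $1/\sqrt V$ of the standard normal one. By (8), $|\xi^0_a|\ge|S_a|/(k\sqrt V)$. By (7) and $n\ge\kappa d$, we have $\sqrt V\ge d/k$. Hence, for large $d$,
$$\Pr\big(\min_a|\xi^0_a|<4\eta\big)\le k\Big(4\eta k+\frac2{\sqrt V}\Big)\le\frac1{800}+\frac{2k^2}d\le\frac1{400}.$$

Choose $q$ with $\Pr(Y^0>q)\le1/100\le\Pr(Y^0\ge q)$. The event
$$\mathcal E=\big\{\max(q,3/4)\le Y^0\le5/4,\ \ \min_a|\xi_a^0|\ge4\eta\big\}$$
has probability at least $1/200$. Cover $[\max(q,3/4),5/4]$ by at most $1/\theta$ intervals $[(1-\theta)y,y]$ whose right endpoints lie in that range. For one of these endpoints $y$,
$$\Pr\big(\mathcal E\text{ and }(1-\theta)y\le Y^0\le y\big)\ge\theta/200 .$$

Set $T=(1-4\theta)/y\in[1/2,2]$. The last event then implies (10). Its probability is at least $d^{-1/4}$ for large $d$, because $\theta\ge cd^{-4/17}$. Moreover,
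$$\Pr(Y>1-4\theta)=\Pr(Y^0>y)\le1/100,$$
and with (9) this proves (a).

By Lemma 1 we may take $M=\kappa$, so that $M^2/n^2\le1/d^2\le1/k\le\kappa F_*/n$. Rescaling as in (6) preserves this comparison and gives (b). ∎

## Appendix D. Proof of Theorems 1 and 4

We treat both theorems together. In Theorem 1, set $H=F$, $r=0$ and $\bar d=d$. In Theorem 4, set $\bar d=\log^3(en)$. In both cases $K=\bar d+\Lambda$.

**Lemma 3** *Let $\mathcal K$ contain $w_*$ and lie within distance $\rho$ of it, and suppose that $H\le h$ on $\mathcal K$. Put*
$$Z=\sup_{w\in\mathcal K}\big|(\hat H-H)(w)-(\hat H-H)(w_*)\big|.$$
*For $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le C\left(\rho\sqrt{\frac{Lh(\bar d+t)}n}+\frac{L\rho^2(\bar d+t)}n+\frac{M\rho t}n\right).$$

*Proof.* Let $|v|=\|v\|$ in the setting of Theorem 1, and $|v|=\max_i|\langle x_i,v\rangle|/D$ in that of Theorem 4. Let $N(\epsilon)$ be the covering number of the Euclidean unit ball in this seminorm.

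In the first case, $\log N(\epsilon)\le d\log(3/\epsilon)$ for $\epsilon\le1$. In the second case,
$$\log N(\epsilon)\le\min\{n\log(3/\epsilon),\ C\epsilon^{-2}\log(en)\}.$$
The first of these two bounds is the volume bound in the span of the $x_i$. The second is the dual Sudakov inequality $\epsilon\sqrt{\log N(\epsilon)}\le C\,\mathrm E|g|$, where $g$ is standard Gaussian on that span (Ledoux and Talagrand, 1991, Section 3.3). Splitting the integral at $1/n$ in the second case, we get $\int_0^1\sqrt{\log N(\epsilon)}\,\mathrm d\epsilon\le C\sqrt{\bar d}$ in both cases.

By self-bounding, each $\sqrt{f_i}$ is $\sqrt{L/2}$-Lipschitz with respect to $|\cdot|$. Hence
$$\big(f_i(w)-f_i(w')\big)^2\le L|w-w'|^2\big(f_i(w)+f_i(w')\big).\tag{11}$$
Let $\hat h=\sup_{\mathcal K}\hat H$. For $w,w'\in\mathcal K$, the sum of (11) over $i$ is at most $2nL\hat h|w-w'|^2$. Symmetrization, Dudley's entropy bound conditional on the sample, and Jensen's inequality give
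$$\mathrm EZ\le C\rho\sqrt{L\bar d\;\mathrm E\hat h/n}.$$
Since $\hat h\le h+\hat H(w_*)+Z$, we have $\mathrm E\hat h\le2h+\mathrm EZ$. Also $|f(w)-f(w_*)|\le M\rho+L\rho^2/2$ on $\mathcal K$, so $\mathrm EZ$ is finite. Solving the resulting inequality yields
$$\mathrm EZ\le C\Big(\rho\sqrt{Lh\bar d/n}+L\rho^2\bar d/n\Big).$$

For centered functions bounded by $B$ with variances at most $\Sigma^2$, Bousquet's (2002) inequality gives $Z\le2\mathrm EZ+\sqrt{2\Sigma^2t/n}+4Bt/(3n)$ with probability at least $1-e^{-t}$. Here we may take $B=2M\rho+L\rho^2$ and, by (11), $\Sigma^2=2L\rho^2h$. ∎

**Localization.** Let $\Delta(w)=F(w)-F_*$, so that $\Delta(w)\ge\frac\lambda2\|w-w_*\|^2$ on $\mathcal W$. Optimality of $w_*$ and convexity of $r$ give $r(w)-r(w_*)\ge-\langle\nabla H(w_*),w-w_*\rangle$. Since $\|\nabla H(w_*)\|^2\le2LH_*$,
$$H(w)\le H_*+\Delta(w)+\sqrt{2LH_*}\,\|w-w_*\|.\tag{12}$$
The last term is unnecessary when $r=0$.

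Let $\varepsilon$ be the right side of the bound to be proved. For $j\ge1$ put $\varepsilon_j=2^j\varepsilon$, and apply Lemma 3 to $\mathcal K_j=\{w\in\mathcal W:\Delta(w)\le\varepsilon_j\}$ with
$$\rho_j^2=\min\{4R^2,2\varepsilon_j/\lambda\},\qquad h_j=H_*+\varepsilon_j+2\sqrt{\kappa H_*\varepsilon_j},\qquad t_j=\Lambda+2\log(j+1).$$
The choice of $h_j$ is justified by (12), and we omit its last term when $r=0$. All the resulting bounds hold together with probability at least $1-\delta$.

If $\varepsilon_j/2<\Delta(\hat w)\le\varepsilon_j$, then $\hat F(\hat w)\le\hat F(w_*)$ forces $Z_j>\varepsilon_j/2$. It therefore suffices to show that $Z_j\le\varepsilon_j/2$ for every $j$.

Let $n'=n/\kappa$ and $\gamma_j=L\rho_j^2(\bar d+t_j)/(n\varepsilon_j)$. Lemma 3 reads
$$\frac{Z_j}{\varepsilon_j}\le C\left(\sqrt{\frac{\gamma_jh_j}{\varepsilon_j}}+\gamma_j+\frac{M\rho_jt_j}{n\varepsilon_j}\right).\tag{13}$$
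Because $\varepsilon\ge\lambda R^22^{-n'}$ and $n'\ge3$,
$$\gamma_j\le\frac4{n'}\min\{1,2^{n'-j}\}\big(K+2\log(j+1)\big)\le\frac4{n'}\big(K+2\log(n'+1)\big).$$
This is as small as we wish when $n'\ge CK$. We also have $\gamma_j\le6jK/n'$ and $t_j\le3j\Lambda$. Hence
$$\frac{\gamma_jh_j}{\varepsilon_j}\le\gamma_j+6j2^{-j}\,\frac{\kappa KH_*}{n\varepsilon}+12j2^{-j/2}\sqrt{\frac{\kappa^3K^2H_*}{n^2\varepsilon}},\qquad\frac{M\rho_jt_j}{n\varepsilon_j}\le3j2^{-j/2}\sqrt{\frac{2M^2\Lambda^2}{\lambda n^2\varepsilon}} .$$
The term containing $\kappa^3$ is absent when $r=0$. If the constants in the theorems are large enough, the right side of (13) is at most $1/2$ for every $j$. ∎

## Appendix E. Proof of Theorem 5

We mix a square loss and a concave loss whose curvatures cancel in the population. Each square-loss example also has a private feature. Fitting these features removes a fraction of about $\kappa/n$ of the positive curvature, which nearly cancels the ridge penalty.

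**Construction.** Take $\lambda=1$, $k=100n^2$, and
$$\beta=\frac\kappa2,\qquad\epsilon=\frac{48\sqrt n}\kappa,\qquad\nu=\frac\beta{n+\beta},\qquad\mu=\frac{2(1-\epsilon)}\nu,\qquad\tau=\sqrt{\mu/\beta}.$$
Since $\kappa\le n\le c\kappa^2$, we have $\epsilon\le1/4$, $3n/\kappa\le\mu\le6n/\kappa$, and $\tau\le\epsilon$. The function
$$\psi(u)=\begin{cases}\frac\beta2(u+\tau^2)^2,&u\le0,\\[2pt] \frac\beta2\tau^4+\mu(u-u^2/2),&0\le u\le1,\\[2pt] \frac\beta2\tau^4+\mu/2,&u\ge1\end{cases}$$
is nonnegative and $\beta$-smooth. It satisfies $\psi''\ge-\mu$, with equality on $(0,1)$.

Write $w=(t,z)\in\mathbb R\times\mathbb R^k$. The label $y$ is uniform on $\{0,1\}$.

- If $y=0$, then $x=(1,0)$ and $\ell(u,0)=\psi(u)$.
- If $y=1$, then $x=(\tau,se_a)$ for a uniform sign $s$ and a uniform index $a\le k$, and $\ell(u,1)=\frac\beta2(u+\tau\epsilon)^2$.

With $D=\sqrt2$ we get $L=\kappa$. The expected loss is
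$$H(t,z)=\frac\mu4(t+\epsilon)^2+\frac\beta{4k}\|z\|^2+\frac12\psi(t).$$
It is convex, and $\nabla H(0)=(t_0,0)$ with $t_0=\mu(1+\epsilon)/2$.

Let $r(w)=\frac12\|w-(t_0,0)\|^2$. Then $F$ is $1$-strongly convex and $w_*=0$. Moreover $H_*=\frac\mu4(\epsilon^2+\tau^2)$, so
$$25n^2/\kappa^3\le H_*\le Cn^2/\kappa^3.\tag{14}$$
The squared gradient norm of each loss at $0$ is at most $2\beta\mu(\epsilon^2+\tau^2)=4LH_*$.

**The empirical problem.** Let $q=\frac12+\omega$ be the fraction of examples with $y=1$. Their indices $a_i$ are distinct except with probability $n^2/(2k)=1/200$. By Hoeffding's inequality, $|\omega|\le2/\sqrt n$ except with probability $2e^{-8}$. So with probability at least $0.99$ the indices are distinct and $\mu|\omega|\le\epsilon/4$. Assume this event.

For real $g$ and $v$ we have the identity
$$\frac12v^2+\frac\beta{2n}(g+v)^2=\frac{\beta(1-\nu)}{2n}g^2+\frac{n+\beta}{2n}(v+\nu g)^2 .$$
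Apply it with $g=\tau(t+\epsilon)$ and $v=s_iz_{a_i}$ to each example with $y_i=1$. This gives
$$\hat F(t,z)=\varphi(t)+\frac{n+\beta}{2n}\sum_{i:\,y_i=1}\big(s_iz_{a_i}+\nu\tau(t+\epsilon)\big)^2+\frac12\sum_{a\text{ not drawn}}z_a^2,\tag{15}$$
where
$$\varphi(t)=\frac12(t-t_0)^2+\frac{q\mu(1-\nu)}2(t+\epsilon)^2+(1-q)\psi(t).$$

Using $\mu\nu/2=1-\epsilon$, we compute
$$\varphi''(t)=\epsilon+\mu\omega(2-\nu)\in\Big[\frac\epsilon2,\frac{3\epsilon}2\Big]\qquad(0<t<1),$$
$$\varphi'(0)=-\epsilon(1-\epsilon)-\mu\omega\big(1-\epsilon(1-\nu)\big)\in\Big[-\frac{5\epsilon}4,-\frac\epsilon2\Big].$$
Outside $[0,1]$, $\varphi''$ is larger than it is inside. Hence $\varphi$ is strictly convex, and by (15) so is $\hat F$. The two displays show that the minimizer of $\varphi$ satisfies $1/3\le\hat t\le5/2$.

By (15), the corresponding $\hat z$ satisfies
$$\|\hat z\|^2\le n\nu^2\tau^2(\hat t+\epsilon)^2=\frac{n\nu}\beta\,\mu\nu\,(\hat t+\epsilon)^2\le2(11/4)^2 .$$
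So the unconstrained minimizer lies in $\mathcal B(5)$, and it is the empirical minimizer on any domain containing that ball. Its excess risk is at least $\hat t^{\,2}/2\ge1/18$.

Finally, rescale the losses and the regularizer so that $H_*=\phi$. By (14),
$$c\,\kappa^3\phi/n^2\le\lambda\rho^2\le\kappa^3\phi/(25n^2)\le\lambda R^2/25 .$$
Thus $\mathcal B(5\rho)\subseteq\mathcal B(R)$, and the excess risk is at least $\lambda\rho^2/18\ge c\,\kappa^3H_*/n^2$. ∎
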